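# Thompson Sampling Achieves $\tilde O(\sqrt T)$ Regret Whenever the Optimal Cost Is Smooth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson Sampling (TS) controls an unknown system by drawing a plausible model and applying the controller that is optimal for it. Its frequentist guarantees usually rest on the draw being optimistic with constant probability. We study systems with Gaussian noise and $k$ unknown parameters that enter the dynamics linearly. In this class the probability of optimism can be zero, and we show that the regret is governed instead by the smoothness of the optimal cost as a function of the parameters. In episodic nonlinear control, if the optimal cost has $r\ge2$ bounded derivatives near the true parameter, the worst-case regret exponent of TS is exactly $\max\{\frac12,\frac{k-2}{k-2+r}\}$. The same argument gives $\tilde O(\sqrt T)$ regret on a single trajectory in every affine family of stabilizable linear quadratic regulators (LQRs), with no forced exploration and no initial stabilizing controller. A polylogarithmic exploration phase makes the dimension dependence polynomial, which answers a question of Kargin et al. (2022). Without any smoothness assumption, TS attains $\tilde O(\sqrt T)$ expected regret on every fixed nonlinear system if and only if $k\le 9$.

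## 1 Introduction

An adaptive controller has to learn a system while paying for its mistakes. TS is among the simplest ways to do so, because it needs only an estimator and a planner for known dynamics. It is often used in place of optimistic planning, including in the experiments of Kakade et al. (2020). Outside of unstructured linear systems, however, little is known about its frequentist regret in control.

**Optimism-based control and its challenges:** Optimistic planning attains $\tilde O(\sqrt T)$ regret in LQRs (Abbasi-Yadkori and Szepesvári, 2011) and in nonlinear control (Kakade et al., 2020). It requires a joint search over models and policies. This search can be avoided by adding bonuses or random perturbations to the cost (Wang and Li, 2023; Sukhija et al., 2025). Wang and Li ask whether randomized models give optimal worst-case regret, and answer the analogous question for randomized rewards.

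**Thompson Sampling and its challenges:** Abeille and Lazaric (2018) proved $\tilde O(\sqrt T)$ regret for TS in scalar LQRs. Kargin et al. (2022) reached all dimensions by injecting noise until the sampling distribution is so narrow that the optimistic set resembles a half-space. In general they need $\omega(\sqrt T\log T)$ steps of injected noise, and their bound is exponential in the dimension. They remove both costs when the optimal closed-loop matrix is nonsingular, and leave the general case open. For nonlinear systems, the guarantees we know for model sampling are Bayesian (Osband and Van Roy, 2014; Flynn et al., 2026).

**Restricted settings in the prior works:** These frequentist results treat every entry of the system matrices as a free parameter. Physical models have known zeros, shared coefficients and nonlinear terms. With such structure, optimistic samples may never occur (Section 4.1).

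### Contributions

**1)** We determine the worst-case regret exponent of TS in nonlinear control for every number of parameters $k$ and every order of smoothness $r\ge2$. The exponent is $1/2$ exactly when $r\ge k-2$. For $r>k-2$, our leading term has the same order as the standard bound for TS in linear bandits.

**2)** We prove $\tilde O(\sqrt T)$ regret for TS in every affine family of LQRs, without forced exploration. With $O(\log^2T)$ steps of exploration, the bound is polynomial in the dimensions, whatever the rank of the closed-loop matrix.

**3)** We determine what happens on a fixed system with no smoothness assumption. The largest possible exponent is $1/2$ for $k\le9$ and $1-2/\lfloor k/2\rfloor$ for $k\ge10$.

*Table 1: Frequentist regret, up to logarithmic factors.*

| Work | Setting | Exploration | Regret |
|---|---|---|---|
| Abeille and Lazaric (2018) | Scalar LQR | TS | $\sqrt T$ |
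| Kargin et al. (2022) | Unstructured LQR | TS and injected noise | $\sqrt T$ |
| Kakade et al. (2020) | Nonlinear | Optimistic planning | $\sqrt T$ |
| Wang and Li (2023) | Nonlinear | Perturbed rewards | $\sqrt T$ |
| **This work** | Any affine LQR family | TS | $\sqrt T$ |
| **This work** | Nonlinear, $C^r$ optimal cost | TS | $\sqrt T+T^{\frac{k-2}{k-2+r}}$, tight |

The upper bounds come from one observation. The Laplacian of the optimal cost at a model is at most the information collected by that model's optimal policy. The optimal cost is therefore nearly superharmonic wherever TS learns little, and a mean value inequality can take the place of optimism.

## 2 Preliminaries

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of a matrix or multilinear form, and $\|v\|_V^2=v^\top Vv$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. The open ball of radius $\rho$ about the origin is $B_\rho$, the Laplacian is $\Delta$, and $\operatorname{sd}$ is the standard deviation. The notation $\tilde O$ hides factors independent of $T$ and a power of $\log T$, which may depend on $k$ and $r$.

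### 2.1 Setting

The system evolves as
$$x_{h+1}=f(x_h,u_h)+\Phi(x_h,u_h)\theta_*+w_h,\qquad w_h\sim\mathcal N(0,I_n)\ \text{i.i.d.}\tag{1}$$
The maps $f$ and $\Phi$ are known and measurable, and $\theta_*\in\mathbb R^k$ is unknown. We abbreviate $\Phi_h=\Phi(x_h,u_h)$ and consider two settings.

**Episodic nonlinear control.** An episode starts from a fixed initial distribution and follows a policy $\pi\in\Pi$ for $H$ steps. The input set and the policy class are arbitrary. The cost $\mathsf c$ is a known function of the trajectory. Define
$$J(\theta,\pi)=\mathbb E^\pi_\theta[\mathsf c],\qquad J(\theta)=\min_{\pi\in\Pi}J(\theta,\pi),\qquad G=\sum_{h<H}\Phi_h^\top\Phi_h,\qquad\mathcal I(\theta,\pi)=\mathbb E^\pi_\theta[G].$$

**Assumption 1.** On every trajectory, $\mathsf c\in[0,1]$ and $\operatorname{tr}G\le1$. Also $\|\theta_*\|\le S$, and a minimizer $\pi(\theta)$ of $J(\theta,\cdot)$ exists and is chosen measurably.

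Any bounded costs and features can be rescaled to meet these bounds. We take $k\ge3$ in this setting, appending unused coordinates if necessary.

**Structured LQR.** There is one trajectory, started at $x_0=0$, with inputs $u_t\in\mathbb R^d$ and stage cost $c_t=x_t^\top Qx_t+u_t^\top Ru_t$. The system matrices are
$$[A(\theta)\ \ B(\theta)]=\Theta_0+\Theta[\theta],\qquad\Theta[\theta]=\sum_{i=1}^k\theta_i\Theta_i,$$
where $\Theta_0,\dots,\Theta_k$ are known and $\Theta_1,\dots,\Theta_k$ are orthonormal in the Frobenius inner product. This is (1) with $\Phi_t\theta=\Theta[\theta]z_t$ and $z_t=(x_t,u_t)$. The unstructured LQR has $k=n(n+d)$. Let $P(\theta)$ be the Riccati solution, $K(\theta)$ the optimal gain, and $J(\theta)=\operatorname{tr}P(\theta)$ the optimal average cost.

**Assumption 2.** The parameter $\theta_*$ is an interior point of a known compact set $\mathcal S$ of stabilizable parameters. The cost is scaled so that $Q,R\succeq I$. A known $D\ge2$ bounds $\|Q\|$ and $\|R\|$, and bounds $\|\theta\|$, $\|[A(\theta)\ B(\theta)]\|$ and $\|P(\theta)\|$ on $\mathcal S$.

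### 2.2 Finite-Time Adaptive Control Problem

The regret over $T$ episodes is $R_T=\sum_{t=1}^T\big(J(\theta_*,\pi_t)-J(\theta_*)\big)$. In the LQR, the regret over $T$ steps is $R_T=\sum_{t<T}\big(c_t-J(\theta_*)\big)$.

### 2.3 Learning the System Dynamics

Let $V_t=I+\sum\Phi^\top\Phi$ and $\hat\theta_t=V_t^{-1}\sum\Phi^\top(x_{\rm next}-f)$, where the sums run over all transitions before episode or step $t$. By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability at least $1-\delta$,
$$\|\hat\theta_t-\theta_*\|_{V_t}\le\|\theta_*\|+\sqrt{\log\det V_t+2\log(1/\delta)}\quad\text{for all }t.\tag{2}$$
For $V\succ0$ and $G\succeq0$, we also have
$$\min\{1,\operatorname{tr}(V^{-1}G)\}\le2\log\big(1+\operatorname{tr}(V^{-1}G)\big)\le2\log\frac{\det(V+G)}{\det V}.\tag{3}$$

## 3 TS Framework

We analyze the usual frequentist form of TS, in which the perturbation is scaled by the confidence radius (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017).

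**TS in nonlinear control.** In episode $t$, draw
$$\tilde\theta_t\sim\mathcal N(\hat\theta_t,\beta_t^2V_t^{-1}),\qquad\beta_t=S+\sqrt{(k+4)\log(t+1)},$$
and run $\pi_t=\pi(\tilde\theta_t)$.

**TS in LQRs.** Set $\beta=D+\sqrt{(2k+2)\log T}$ and $\tau_0=\lceil4D\log(2\sqrt D)\rceil$. For convenience, $T$ is a multiple of $\tau_0$. At each time $t_j=j\tau_0$:

1. Draw $\tilde\theta_j$ from $\mathcal N(\hat\theta_{t_j},\beta^2V_{t_j}^{-1})$ conditioned on $\mathcal S$.
2. Apply $u_t=K(\tilde\theta_j)x_t+\zeta_t$ for the next $\tau_0$ steps. Here $\zeta_t\sim\mathcal N(0,I_d)$ for $t<T_w$, and $\zeta_t=0$ afterwards.

Up to tuning constants, this is the algorithm TSAC of Kargin et al. (2022). Taking $T_w=0$ removes its forced exploration.

## 4 Theoretical Analysis

Our main result consists of the following two theorems.

**Theorem 1 (Regret of TS).** *Suppose Assumption 1 holds, and let $r\ge2$ be an integer. Suppose $J$ is $C^r$ with $\|\nabla^rJ\|\le L$ on the ball of radius $\varepsilon$ about $\theta_*$. Then*
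$$\mathbb E R_T\le C_0\,\beta_T^2\sqrt{kT\log(T+1)}+\tilde O\Big(T^{\frac{k-2}{k-2+r}}\Big).$$
*The constant $C_0$ is universal, and the second term depends only on $k,r,S,L,\varepsilon$ and $T$. For $r=2$, the hypothesis on $J$ can be dropped.*

If $J$ is $C^\infty$ near $\theta_*$, the regret is therefore $O((k\log T)^{3/2}\sqrt T)$ for large $T$, with a universal constant. For example, suppose $\Pi$ is a compact finite-dimensional family and $J(\theta,\pi)$ is smooth. If $J(\theta_*,\cdot)$ has a unique minimizer, which is interior and has positive definite Hessian, then $J$ is smooth near $\theta_*$ by the implicit function theorem. No excitation condition is needed.

**Theorem 2 (Sharpness).** *Fix $k\ge3$ and $r\ge2$. There is $c>0$ such that the following hold for all large $T$.*

*(a) There is a system satisfying Assumption 1, with $\theta_*=0$ and $\|\nabla^rJ\|\le1$ on $\mathbb R^k$, on which TS has $\mathbb ER_T\ge c\,T^{\frac{k-2}{k-2+r}}$. This holds for every choice of scales $\beta_t\ge1$.*

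*(b) Every algorithm has $\mathbb ER_T\ge c\sqrt T$ on some system satisfying the hypotheses of Theorem 1 with $S=1$, $\varepsilon=1/2$ and $L=L(r)$.*

The method also handles a single trajectory with unbounded costs and unstable dynamics.

**Theorem 3 (Structured LQRs).** *Suppose Assumption 2 holds and $T$ exceeds a threshold depending on the system. With probability $1-O(1/T)$:*

*(a) if $T_w=0$, then $R_T=\tilde O(\sqrt T)$;*

*(b) if $T_w=\tau_0\lceil\log^2T\rceil$, then $R_T\le\operatorname{poly}(n,d,D,\log T)\sqrt T$ for a universal polynomial.*

The hard system in Theorem 2(a) depends on $T$. One might hope that smoothness becomes irrelevant when the system is fixed and $T$ grows. This is true only in low dimension. Consider all limits of $\mathcal I(\theta_*,\pi_j)$ along sequences of policies with $J(\theta_*,\pi_j)\to J(\theta_*)$. Let $\ell$ be the smallest rank of such a limit.

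**Theorem 4 (Fixed systems without smoothness).**

*(a) On every system satisfying Assumption 1, TS has $\mathbb ER_T=\tilde O(T^{1-2/q})$, where $q=\max\{4,\min(\ell,k-\ell)\}$ and the constants depend on the system. In particular, $\mathbb ER_T=\tilde O(\sqrt T)$ whenever $k\le9$.*

*(b) For every $k\ge10$, there is a single system satisfying Assumption 1 on which TS has $\mathbb ER_T\ge T^{1-2/\lfloor k/2\rfloor}/\log^2T$ for infinitely many $T$.*

### 4.1 Prior Work on TS-based Adaptive Control and Challenges

The regret of a sample $\tilde\theta$ splits as
$$\big[J(\theta_*,\pi(\tilde\theta))-J(\tilde\theta)\big]+\big[J(\tilde\theta)-J(\theta_*)\big].$$
The first bracket is a prediction error for the policy being run, so the data control it. Abeille and Lazaric (2018) and Kargin et al. (2022) bound the mean of the second bracket by the fluctuation of $J(\tilde\theta)$, divided by the probability that $J(\tilde\theta)\le J(\theta_*)$.

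That probability can vanish. Take $B=Q=R=I_2$ and $A(\theta)=\begin{pmatrix}2&\theta\\-\theta&2\end{pmatrix}$. Then $P(\theta)=pI$ with $p=1+(4+\theta^2)p/(1+p)$, and $p$ is strictly increasing in $\theta^2$. At $\theta_*=0$, no other model is optimistic. This holds after any amount of exploration, although the closed-loop matrix is nonsingular.

Optimism has been avoided before in other settings. Faradonbeh et al. (2020) use the randomness of the samples as excitation in unstructured LQRs that have been stabilized. Abeille et al. (2025) use the curvature of the action set in linear bandits. The failures of TS found by Hamidi and Bayati (2020) and Zhang (2022) concern uninflated sampling in large model classes. Our lower bounds hold at fixed dimension and with inflation.

We use two ideas from the LQR literature. From Kargin et al. (2022), we take the device of freezing a policy to bound the optimal cost from above and expanding that bound to second order. They expand at the true model, whereas we expand at every model. From Abeille and Lazaric (2018), we take the principle that on-policy information controls the fluctuation of the sampled optimal cost.

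### 4.2 Details of the Analysis

Gaussian noise makes the cost of each fixed policy smooth in $\theta$, however irregular $f$, $\Phi$ and $\mathsf c$ are. Part (a) below is related to the simulation lemma of Kakade et al. (2020). Part (c) is a Hellinger change of measure, as used by Foster et al. (2021).

**Lemma 5 (Perturbations).** *Under Assumption 1, fix $\theta$ and $\pi$, and write $\mathcal I=\mathcal I(\theta,\pi)$. For all $v\in\mathbb R^k$:*

*(a) $|J(\theta+v,\pi)-J(\theta,\pi)|\le\frac12\|v\|_{\mathcal I}$;*

*(b) $\nabla^2_\theta J(\theta,\pi)\preceq\mathcal I$;*

*(c) $\mathbb E^\pi_{\theta+v}X\le2\mathbb E^\pi_\theta X+\|v\|^2_{\mathcal I}$ for every function $X\in[0,1]$ of the trajectory.*

*Proof.* Let $W=\sum_h\Phi_h^\top w_h$. The likelihood ratio of $\theta+v$ to $\theta$ is $Z=\exp(v^\top W-\frac12v^\top Gv)$. Hence the Kullback–Leibler divergence is $-\mathbb E\log Z=\frac12\|v\|_{\mathcal I}^2$, and Pinsker's inequality gives (a).

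Differentiating $\mathbb E[\mathsf cZ]$ twice at $v=0$ gives $\mathbb E[\mathsf c(WW^\top-G)]\preceq\mathbb E[WW^\top]=\mathcal I$, which is (b).

For (c), use $Z\le2+2(\sqrt Z-1)^2$ and $\mathbb E(\sqrt Z-1)^2\le-\mathbb E\log Z$. ∎

The function $J(\cdot,\pi(\theta))$ touches $J$ from above at $\theta$. Part (b) thus bounds the curvature of $J$ at $\theta$ by the information that TS gathers when it draws $\theta$. The next section turns this into a bound on the second bracket.

## 5 Bounding the Sampled Optimal Cost Without Optimism

We work in whitened coordinates, in which the true parameter is the origin. For $\bar\rho\in(0,\infty]$, let $p(\bar\rho)$ be the standard Gaussian measure of $B_{\bar\rho}\subseteq\mathbb R^k$.

**Theorem 6 (Mean value inequality).** *Let $k\ge3$ and $\|a\|\le1$. Let $\nu$ be $\mathcal N(a,I_k)$ conditioned on a set $\Omega\supseteq B_{\bar\rho}$. Let $m$ and $s\ge0$ be bounded measurable functions on $\Omega$. Suppose that on $B_{\bar\rho}$, the function $m$ is continuous and $\Delta m\le s$ in the sense of distributions. Let $0<\rho\le\frac12\min\{\bar\rho,1\}$, and assume one of the following:*

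*(i) $r=2$ and $s\le\Lambda$ on $B_\rho$;*

*(ii) $r\ge2$, and $m$ is $C^r$ with $\|\nabla^rm\|\le\Lambda$ on the closure of $B_\rho$.*

*Then*
$$\mathbb E_\nu m-m(0)\le\frac{4\operatorname{sd}_\nu(m)}{p(\bar\rho)}+C_{k,r}\big(\rho^{2-k}\,\mathbb E_\nu s+\Lambda\rho^r\big).$$

For $k<3$, the theorem applies with $k=3$ after appending unused coordinates. In our applications, $\mathbb E_\nu s$ sums to a polylogarithm over time. The last two terms then contribute $\tilde O(\rho^{2-k}+T\rho^r)$, and balancing them gives the exponent in Theorem 1. The rest of this section proves Theorem 6.

### 5.1 Growth of Spherical Means

Let $M(y)$ be the mean of $m$ over the sphere of radius $y$, and let $\omega$ be the area of the unit sphere. For $0\le y_1<y_2<\bar\rho$,
$$M(y_2)-M(y_1)\le\int_{y_1}^{y_2}\frac{\sigma(y)}{\omega y^{k-1}}\,dy,\qquad\sigma(y)=\int_{B_y}s(\xi)\,d\xi.\tag{4}$$
For smooth $m$, this follows from the divergence theorem. The general case follows by mollifying $m$ and $s$.

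For $y<\bar\rho$, the density of $\nu$ on $B_y$ is at least $(2\pi)^{-k/2}e^{-(y+1)^2/2}$. Therefore
$$\sigma(y)\le(2\pi)^{k/2}e^{(y+1)^2/2}\,\mathbb E_\nu s.\tag{5}$$

### 5.2 Small Radii

We claim that
$$M(\rho)-m(0)\le C_{k,r}\,\rho^{2-k}\,\mathbb E_\nu s+2\Lambda\rho^r.\tag{6}$$
In case (i), we have $\sigma(y)\le\Lambda\omega y^k/k$, so (4) bounds the left side by $\Lambda\rho^2/(2k)$.

In case (ii), the upper bound on $M'$ from (4) and (5) is not integrable at zero. We therefore use a quadrature rule that avoids zero and has positive weights. Let $y_1,\dots,y_r\in(0,1)$ and $b_1,\dots,b_r>0$ be the Gauss–Legendre nodes and weights on $[0,1]$. This rule integrates polynomials of degree at most $2r-1$ exactly.

Since $|M^{(r)}|\le\Lambda$ on $[0,\rho]$, the derivative $M'$ is within $\Lambda\rho^{r-1}$ of a polynomial of degree at most $r-2$. Hence
$$M(\rho)-M(0)\le\rho\sum_{i=1}^rb_iM'(\rho y_i)+2\Lambda\rho^r.$$
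By (4) and (5), $M'(\rho y_i)\le C_k(\rho y_i)^{1-k}\mathbb E_\nu s$. The weights are positive, so (6) follows.

### 5.3 Large Radii

Let $b=1-1/k$ and $Y\sim\mathcal N(0,bI)$. Let $\mu$ be the law of $Y$ conditioned on $\rho\le\|Y\|<\bar\rho$. Comparing volumes and densities gives
$$\frac{\mathbb P(\|Y\|<\rho)}{\mathbb P(\|Y\|<\min\{\bar\rho,1\})}\le2^{-k}e^{1/(2b)}\le\frac12.$$
So the conditioning event has probability at least $p(\bar\rho)/2$.

Next, $\mu(\|\xi\|>y)\le C_ke^{-(y+1)^2/2}$ for all $y<\bar\rho$. This is immediate for $y\le1$. For $y>1$, it follows from $p(\bar\rho)\ge p(1)$ and $b<1$. Since $\mu$ is rotation invariant, (4) and (5) give
$$\mathbb E_\mu m-M(\rho)\le\int_\rho^{\bar\rho}\mu(\|\xi\|>y)\frac{\sigma(y)}{\omega y^{k-1}}\,dy\le C_k\,\rho^{2-k}\,\mathbb E_\nu s.\tag{7}$$

### 5.4 Final Bound

On the support of $\mu$, the density of $\nu$ is at least that of $\mathcal N(a,I)$. A Gaussian integral then gives
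$$\int\Big(\frac{d\mu}{d\nu}\Big)^2d\nu\le\frac4{p(\bar\rho)^2}\big(b(2-b)\big)^{-k/2}e^{\|a\|^2/(2-b)}\le\frac{16}{p(\bar\rho)^2}.$$
Here we used $(b(2-b))^{k/2}=(1-k^{-2})^{k/2}\ge5/6$. By the Cauchy–Schwarz inequality, $\mathbb E_\nu m-\mathbb E_\mu m\le4\operatorname{sd}_\nu(m)/p(\bar\rho)$. Adding (6) and (7) proves Theorem 6. ∎

## 6 Conclusion and Future Directions

TS does not need optimistic samples to control an unknown system. Smoothness of the optimal cost is enough, and $k-2$ derivatives is the exact threshold for a uniform $\tilde O(\sqrt T)$ guarantee. The optimal cost of an LQR is analytic, so neither structure nor a singular closed loop is an obstacle.

Several questions remain. Our nonlinear results assume resets, bounded costs and features, and an exact planner. All of our upper bounds use the inflated sampling covariance. Finally, the lower bound in Theorem 4(b) comes from an event of probability at least $1/\log T$, and we have not determined the almost sure exponent on a fixed system.

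# Appendix

Appendices A, B, C and D prove Theorems 1, 2, 3 and 4, respectively. We repeatedly use the Gaussian tail bound $\mathbb P(\|\eta\|>\sqrt k+y)\le e^{-y^2/2}$ for $\eta\sim\mathcal N(0,I_k)$.

## A Regret Analysis, Proof of Theorem 1

Let $\mathcal F_t$ be the history before the draw in episode $t$, and let $G_t$ be the value of $G$ in that episode. Define
$$\hat E_t=\{\|\hat\theta_t-\theta_*\|_{V_t}\le\beta_t\},\qquad i_t=\beta_t^2\,\mathbb E[\operatorname{tr}(V_t^{-1}G_t)\mid\mathcal F_t]+\frac1t.$$
Since $\det V_t\le t^k$ and $\operatorname{tr}(V_t^{-1}G_t)\le1$, inequalities (2) and (3) give
$$\mathbb P(\hat E_t^c)\le(t+1)^{-2},\qquad\sum_{t\le T}\mathbb Ei_t\le3k\beta_T^2\log(T+1).\tag{8}$$

Condition on $\mathcal F_t$, assume $\hat E_t$, and drop the index from $\beta_t$ and $V_t$. Put $\theta(\xi)=\theta_*+\beta V^{-1/2}\xi$ and $\pi_\xi=\pi(\theta(\xi))$. The sample is $\theta(\xi)$ with $\xi\sim\nu=\mathcal N(a,I)$, where $\|a\|\le1$. Define
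$$m(\xi)=J(\theta(\xi)),\qquad\iota(\xi)=\beta^2\operatorname{tr}\big(V^{-1}\mathcal I(\theta_*,\pi_\xi)\big),\qquad s(\xi)=\beta^2\operatorname{tr}\big(V^{-1}\mathcal I(\theta(\xi),\pi_\xi)\big).$$
Then $\iota,s\le\beta^2$ and $i_t=\mathbb E_\nu\iota+1/t$. The Gaussian tail bound gives $\nu(\|\xi\|>3\beta)\le1/t$.

**Lemma 7.** *We have $\Delta m\le s$ in distributions. The same holds for the restriction of $m$ to any affine subspace. Moreover,*
$$\mathbb E_\nu[J(\theta_*,\pi_\xi)-m(\xi)]\le\beta\sqrt{i_t},\qquad\operatorname{sd}_\nu(m)\le3\beta\sqrt{i_t},\qquad\mathbb E_\nu s\le11\beta^4i_t.$$

*Proof.* By Lemma 5(b), $m(\xi)-\beta^2\|\xi\|^2/2$ is an infimum of concave functions, so it is concave. The distributional Hessian of $m$ is therefore a measure whose singular part is negative semidefinite. Its density is the pointwise Hessian, which exists almost everywhere by Alexandrov's theorem (Evans and Gariepy, 1992, Sections 6.3 and 6.4).

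At a point $\xi$ where that Hessian exists, $J(\theta(\cdot),\pi_\xi)$ touches $m$ from above. Lemma 5(b) gives
$$\nabla^2m(\xi)\preceq\beta^2V^{-1/2}\mathcal I(\theta(\xi),\pi_\xi)V^{-1/2}.$$
Taking traces gives $\Delta m\le s$. The argument also works on an affine subspace, since restricting a positive semidefinite form cannot increase its trace.

For all $\xi$ and $\xi'$, Lemma 5(a) at $\theta_*$ gives
$$|J(\theta(\xi'),\pi_\xi)-J(\theta_*,\pi_\xi)|\le\tfrac12\sqrt{\iota(\xi)}\,\|\xi'\|.\tag{9}$$
Set $\xi'=\xi$ and use Cauchy–Schwarz with $\mathbb E\|\xi\|^2\le k+1\le4\beta^2$. This proves the first inequality.

Since $m(\xi')\le J(\theta(\xi'),\pi_\xi)$, inequality (9) also gives
$$m(\xi')-m(\xi)\le\tfrac12\sqrt{\iota(\xi)}\,(\|\xi\|+\|\xi'\|).$$
For independent $\xi,\xi'\sim\nu$, and because $m\in[0,1]$,
$$\operatorname{Var}_\nu(m)=\mathbb E\big(m(\xi')-m(\xi)\big)_+^2\le9\beta^2\,\mathbb E_\nu\iota+2/t\le9\beta^2i_t.$$

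Finally, Lemma 5(c) with $X=\operatorname{tr}(V^{-1}G)$ gives $s(\xi)\le(2+\beta^2\|\xi\|^2)\iota(\xi)$. Use this when $\|\xi\|\le3\beta$, and use $s\le\beta^2$ otherwise. ∎

Let $g_t=\mathbb E[J(\theta_*,\pi_t)\mid\mathcal F_t]-J(\theta_*)$. Apply Theorem 6 with $\bar\rho=\infty$. On $\hat E_t$, Lemma 7 gives
$$g_t\le13\beta_t\sqrt{i_t}+C_{k,r}\big(\beta_t^4\rho^{2-k}i_t+L\beta_t^r\rho^r\big)\tag{10}$$
for every $\rho\le\min\{\varepsilon,1\}/(2\beta_t)$. We used case (ii) with $\Lambda=L\beta_t^r$, which is valid because $V_t\succeq I$. By case (i), inequality (10) also holds with $r=2$ and $L=1$ for every $\rho\le1/2$, with no hypothesis on $J$.

Take $\rho=\min\{\varepsilon,1\}\,T^{-1/(k-2+r)}/(2\beta_T)$, with $\varepsilon=1$ when no smoothness is assumed. Sum (10) over $t$, using $g_t\le1$ outside $\hat E_t$. The theorem follows from (8) and the Cauchy–Schwarz inequality. ∎

## B Lower Bounds, Proof of Theorem 2

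### B.1 Proof of Part (a)

We build a system whose optimal cost is constant outside a narrow, smooth well.

**The system.** Fix a $C^\infty$ function $\chi:\mathbb R^k\to[0,1]$ with $\chi(0)=1$ that vanishes outside $B_1$. For $\rho\in(0,1)$, set
$$\kappa=2^{-k/2}/8,\qquad\alpha^2=\rho^{r-2}/k,\qquad g(\theta)=\tfrac12-c_1\rho^r\chi(\theta/\rho).$$
Choose $c_1=c_1(k,r)\le\kappa/2$ so small that, for all such $\rho$,
$$\|\nabla^rg\|\le1,\qquad\|\nabla^2g\|\le\kappa\alpha^2/8,\qquad\|\nabla g\|\le\kappa\alpha.$$
Let $H=1$ and $n=k$. The inputs are a symbol "off" and the points $u\in B_\rho$. Under "off", $x_1=w_0$ and the cost is $1/2$. Under $u$, the state is $x_1=\alpha(\theta-u)+w_0$ and the cost is
$$\mathsf c=g(u)+\kappa+2^{k/2}e^{-\|x_1\|^2/2}\Big(\frac2\alpha\nabla g(u)^\top x_1-\kappa\Big).$$
The last term has absolute value at most $3/8$, so $\mathsf c\in[0,1]$. Also $\operatorname{tr}G\le k\alpha^2\le1$.

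**Its optimal cost.** For $x\sim\mathcal N(y,I_k)$,
$$\mathbb Ee^{-\|x\|^2/2}=2^{-k/2}e^{-\|y\|^2/4},\qquad\mathbb E\big[xe^{-\|x\|^2/2}\big]=\frac y2\,2^{-k/2}e^{-\|y\|^2/4}.\tag{11}$$
Write $y=\alpha(\theta-u)$ and $E=e^{-\|y\|^2/4}$. Then
$$J(\theta,u)-g(\theta)=E\big[g(u)+\nabla g(u)^\top(\theta-u)-g(\theta)\big]+(1-E)\big[\kappa+g(u)-g(\theta)\big].$$
The first bracket is at least $-\kappa\|y\|^2/16$. The second is at least $\kappa/2$, and $1-E\ge E\|y\|^2/4$. Thus $J(\theta,u)\ge g(\theta)$, with equality exactly when $\theta=u$. It follows that $J=g$, and that "off" is the only optimal input when $\|\theta\|\ge\rho$.

**The regret.** Let $\theta_*=0$. Call an episode active if its input is not "off". Let $n_t$ count the active episodes before $t$, so that $V_t=(1+\alpha^2n_t)I$.

While $n_t\le\alpha^{-2}$, the density of $\tilde\theta_t$ is at most $1$ for any $\beta_t\ge1$. Episode $t$ is then active with conditional probability at most $C_k\rho^k$. Stop the count when it first exceeds $\alpha^{-2}$. Markov's inequality gives
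$$\mathbb P(n_{T+1}>\alpha^{-2})\le C_kT\rho^k\alpha^2\le C_kT\rho^{k-2+r}.$$
Choose $\rho=(2C_kT)^{-1/(k-2+r)}$. This probability is then at most $1/2$, and $\alpha^{-2}=o(T)$. Each inactive episode has regret $c_1\rho^r$. Hence
$$\mathbb ER_T\ge\tfrac12(T-\alpha^{-2})\,c_1\rho^r\ge c\,T^{\frac{k-2}{k-2+r}}.\qquad∎$$

### B.2 Proof of Part (b)

This is a two-point version of the lower bound for bandits on a sphere (Rusmevichientong and Tsitsiklis, 2010). Only two coordinates of $\theta$ are used. Let $u$ range over the unit circle, let $x_1=u^\top\theta+w_0$, and let $\mathsf c=\mathbf 1\{x_1>0\}$. Then $J(\theta)=\mathbb P(w_0>\|\theta\|)$ is smooth away from zero. For a unit vector $\theta$, input $u$ has regret at least $c_2\|u+\theta\|^2$, with $c_2>0$ universal.

Take $\theta^\pm=(\sqrt{1-b^2},\pm b)$ with $b=T^{-1/4}/2$. We may assume $\mathbb E_+R_T\le c_2Tb^2$, since otherwise we are done. The Kullback–Leibler divergence between the two runs is
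$$2b^2\sum_t\mathbb E_+u_{t,2}^2\le4b^2\big(\mathbb E_+R_T/c_2+Tb^2\big)\le\tfrac12.$$
Pinsker's inequality gives $\mathbb P_+(u_{t,2}\ge0)+\mathbb P_-(u_{t,2}<0)\ge1/2$ for every $t$. Therefore $\mathbb E_+R_T+\mathbb E_-R_T\ge c_2Tb^2/2=c_2\sqrt T/8$. ∎

## C Structured LQRs, Proof of Theorem 3

Here $\operatorname{poly}$ denotes a universal polynomial in $n,d,D$ and $\log T$. Recall that $k\le n(n+d)$. Other constants may depend on the system, and $T$ is large. Fix $\varepsilon>0$ such that $\mathcal S$ contains the closed ball of radius $\varepsilon$ about $\theta_*$.

### C.1 Perturbations

Let $\Gamma(\theta)=[I;K(\theta)]$ and $A_c(\theta)=A(\theta)+B(\theta)K(\theta)$. Define the positive semidefinite matrix $N(\theta)$ by
$$v^\top N(\theta)v=\|\Theta[v]\Gamma(\theta)\|_F^2.$$
Since $P\succeq I+K^\top K$, we have $\|\Gamma\|^2\le D$ and $N\preceq DI$.

The Riccati equation gives $A_c^\top PA_c\preceq(1-1/D)P$. Hence $A_c$ contracts $\|\cdot\|_P$ by the factor $1-\frac1{2D}$. With $\varepsilon_0=\frac14D^{-3/2}$, it follows that
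$$\|(A_c(\theta)+E)^j\|\le\sqrt D\Big(1-\frac1{4D}\Big)^j\qquad\text{for }\theta\in\mathcal S,\ \|E\|\le\varepsilon_0.\tag{12}$$
For $j=\tau_0$, the right side is at most $1/2$.

The function $J$ is real analytic on the open set of stabilizable parameters. This follows from the implicit function theorem, because the linearized Riccati equation is an invertible Lyapunov equation.

**Lemma 8.** *There is $C_1$, polynomial in $n$ and $D$, such that for $\theta,\theta'\in\mathcal S$,*
$$J(\theta')-J(\theta)+\|K(\theta)-K(\theta')\|_F^2\le C_1\|\theta'-\theta\|_{N(\theta)},\qquad\nabla^2J(\theta)\preceq C_1N(\theta).$$

*Proof.* Let $K=K(\theta)$ and $E=\Theta[\theta'-\theta]\Gamma(\theta)$, so that $\|E\|_F=\|\theta'-\theta\|_{N(\theta)}$. If $\|E\|\le\varepsilon_0$, the average cost of $K$ on the system $\theta'$ is
$$\mathcal L(E)=\sum_{j\ge0}\big\|(Q+K^\top RK)^{1/2}(A_c(\theta)+E)^j\big\|_F^2.$$
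By (12) and termwise differentiation, the first two derivatives of $\mathcal L$ on $\{\|E\|\le\varepsilon_0\}$ are bounded by a polynomial in $n$ and $D$. Also $\mathcal L(0)=J(\theta)$.

Use primes for quantities at $\theta'$, and let $\Sigma\succeq I$ be the stationary state covariance of $\theta'$ under $K$. Completing the square in the Riccati equation gives
$$\mathcal L(E)-J(\theta')=\operatorname{tr}\big[\Sigma(K-K')^\top(R+B'^\top P'B')(K-K')\big]\ge\|K-K'\|_F^2.$$
This proves the first claim when $\|E\|\le\varepsilon_0$. Otherwise its left side is at most $5nD\le5nD\|E\|_F/\varepsilon_0$. The second claim holds because $\theta'\mapsto\mathcal L(\Theta[\theta'-\theta]\Gamma(\theta))$ touches $J$ from above at $\theta$. ∎

### C.2 Boundedness of State

Write $\tilde\theta_j=\theta_*+\beta V_{t_j}^{-1/2}\xi_j$. Let $\mathcal F_j$ be the history just before this draw, and let $\hat E_j=\{\|\hat\theta_{t_j}-\theta_*\|_{V_{t_j}}\le\beta\}$.

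On $\hat E_j$, the unconditioned Gaussian gives $\mathcal S$ mass at least $c\beta^{-k}\ge1/T$. It gives $\{\|\xi\|>3\beta\}$ mass at most $T^{-3}$. Hence
$$\mathbb P(\|\xi_j\|>3\beta\mid\mathcal F_j)\le T^{-2}\quad\text{on }\hat E_j.\tag{13}$$
Let $\mathcal E$ be the event on which:

- inequality (2) holds with $\delta=1/T$;
- $\|\xi_j\|\le3\beta$ whenever $\hat E_j$ holds;
- $\|w_t\|+D\|\zeta_t\|\le W:=2D(\sqrt{n+d}+2\sqrt{\log T})$ for all $t<T$.

It has probability at least $1-4/T$.

**Lemma 9.** *On $\mathcal E$, every $\hat E_j$ holds, $\det V_T\le T^{2k}$, and $\max_{t<T}\|z_t\|=O(T^{1/10})$.*

*Proof.* Let $X=T^{1/10}$. There is $C_2=C_2(D)\ge1$ such that $\|x_{t_{j+1}}\|$ and all $\|z_t\|$ in epoch $j$ are at most $C_2\max\{\|x_{t_j}\|,W\}$. If all epochs before $j$ start with state norm at most $X$, then $\det V_{t_j}\le(1+TC_2^2X^2)^k\le T^{2k}$, and (2) implies $\hat E_j$. So it suffices to show that $\|x_{t_j}\|\le X$ for all $j$.

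Suppose $j_2$ is the first index at which this fails. Let $j_1<j_2$ be the last earlier index with $\|x_{t_{j_1}}\|\le\sqrt X$. In epoch $j$,
$$x_{t+1}=A_c(\tilde\theta_j)x_t+B(\tilde\theta_j)\zeta_t+w_t+e_t,\qquad e_t=\Phi_t(\theta_*-\tilde\theta_j).$$
By (12), $\|x_{t_{j+1}}\|\le\frac12\|x_{t_j}\|+4D^{3/2}(W+\max_t\|e_t\|)$, where the maximum is over that epoch.

Suppose $j_1<j<j_2$ and $\|x_{t_{j+1}}\|>\|x_{t_j}\|$. Then some $t$ in the epoch satisfies
$$c\sqrt X\le\|e_t\|\le3\beta^2\|\Phi_tV_{t_j}^{-1/2}\|.$$
This epoch multiplies $\det V$ by at least $c^2X/(9\beta^4)\ge T^{1/20}$. There are therefore at most $40k$ such epochs. Thus $\|x_{t_{j_2}}\|\le C_2^{40k+1}\sqrt X<X$, a contradiction. ∎

### C.3 Total Information

Sums over $j$ now run over the epochs with $T_w\le t_j<T$. Let $Y_j\in[0,1]$ be $\mathcal F_{j+1}$-measurable, and put $\bar Y_j=\mathbb E[Y_j\mid\mathcal F_j]$. Both $\exp\sum(\bar Y_j/2-Y_j)$ and $\exp\sum(Y_j-2\bar Y_j)$ are supermartingales. Hence, with probability at least $1-2/T$,
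$$\sum\bar Y_j\le2\sum Y_j+2\log T,\qquad\sum Y_j\le2\sum\bar Y_j+\log T.\tag{14}$$
We intersect $\mathcal E$ with finitely many events of this kind.

Define $\iota_j=\beta^2\operatorname{tr}(V_{t_j}^{-1}N(\tilde\theta_j))\le\beta^2kD$ and $i_j=\mathbb E[\iota_j\mid\mathcal F_j]$. Given $\mathcal F_j$ and $\tilde\theta_j$, the state $x=x_{t_j+1}$ is Gaussian with covariance $I$. At that step,
$$\operatorname{tr}(V_{t_j}^{-1}\Phi_{t_j+1}^\top\Phi_{t_j+1})=x^\top Mx,\qquad M\succeq0,\quad\operatorname{tr}M=\iota_j/\beta^2.$$
The conditional mean of $Y_j=\min\{1,x^\top Mx\}$ is at least
$$1-\mathbb Ee^{-x^\top Mx/2}\ge1-(1+\operatorname{tr}M)^{-1/2}\ge\frac{\iota_j}{4kD\beta^2}.$$
By (3) and Lemma 9, $\sum Y_j\le4k\log T$. Apply (14) to $Y_j$ and then to $\iota_j/(\beta^2kD)$. This gives
$$\sum_ji_j\le\operatorname{poly},\qquad\sum_j\iota_j\le\operatorname{poly}.\tag{15}$$

### C.4 Error of the Sampled Gains

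Let $K_j=K(\tilde\theta_j)$ and $K_*=K(\theta_*)$. On $\hat E_j$, we apply Theorem 6 with $\Omega$ the whitened image of $\mathcal S$ and
$$m(\xi)=J(\theta_*+\beta V_{t_j}^{-1/2}\xi),\qquad\bar\rho_j=\varepsilon\sqrt{\lambda_{\min}(V_{t_j})}/\beta.$$
Regard $\iota_j$ as a function $\iota(\xi)$ of the draw. Lemma 8 gives $\Delta m\le C_1\iota$, together with
$$m(\xi')-m(\xi)\le C_1\sqrt{\iota(\xi)}\,\|\xi'-\xi\|,\qquad\|K_j-K_*\|_F^2\le m(\xi_j)-m(0)+C_1\sqrt{\iota_j}\,\|\xi_j\|.$$
As in Lemma 7, the first inequality and (13) imply $\operatorname{sd}_\nu(m)\le\operatorname{poly}\cdot(\sqrt{i_j}+1/T)$. On the exceptional event in (13), we use $0\le m\le nD$ and $\|K_j-K_*\|_F^2\le4nD$.

Use case (ii) with $r=4k$, $\rho=T^{-1/(4k)}$ and $\Lambda=O(\beta^r)$, replacing $k$ by $3$ if $k<3$. Then
$$\mathbb E\big[\|K_j-K_*\|_F^2\mid\mathcal F_j\big]\le\frac{\operatorname{poly}}{p(\bar\rho_j)}\Big(\sqrt{i_j}+\frac1T\Big)+\tilde O\Big(T^{1/4}i_j+\frac1T\Big).$$
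Let $p=\min_jp(\bar\rho_j)$. By (14), (15) and Cauchy–Schwarz,
$$\sum_j\|K_j-K_*\|_F^2\le\operatorname{poly}\cdot\sqrt T/p+\tilde O(T^{1/4}).\tag{16}$$

### C.5 Regret Decomposition

Let $P_*=P(\theta_*)$ and $\Psi=R+B(\theta_*)^\top P_*B(\theta_*)$. Completing the square and telescoping gives
$$R_T\le\sum_{t<T}\|u_t-K_*x_t\|_\Psi^2+\sum_{t<T}2w_t^\top P_*(x_{t+1}-w_t)+\sum_{t<T}\big(w_t^\top P_*w_t-\operatorname{tr}P_*\big).\tag{17}$$

Call epoch $j$ bad if $t_j<T_w$ or $\|\Theta[\tilde\theta_j-\theta_*]\Gamma(\tilde\theta_j)\|>\varepsilon_0$. The second condition forces $\iota_j>\varepsilon_0^2/(9\beta^2)$. By (15), there are at most $\operatorname{poly}$ bad epochs. In every other epoch, (12) applies to the true closed loop and gives
$$\|x_{t_{j+1}}\|\le\tfrac12\|x_{t_j}\|+4D^{3/2}W.$$
By Lemma 9, it follows that $\|z_t\|\le\operatorname{poly}$, except in the bad epochs and the $\lceil\log_2T\rceil$ epochs after each. The exceptional steps contribute $\tilde O(T^{1/5})$ to the first sum in (17) and to $\sum_t\|z_t\|^2$.

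By (16), the first sum in (17) is at most $\operatorname{poly}\cdot\sqrt T/p+\tilde O(T^{1/4})$. The second sum has conditionally Gaussian increments, whose total conditional variance is at most $\operatorname{poly}\cdot T$ on our event. The third has independent, centered, subexponential terms. The exponential supermartingale bound and Bernstein's inequality bound these two sums by $\operatorname{poly}\cdot\sqrt T$, outside an event of probability $O(1/T)$. For large $T$, we obtain
$$R_T\le\operatorname{poly}\cdot\sqrt T/p.$$

For part (a), $\bar\rho_j\ge\varepsilon/\beta$, so $1/p=\tilde O(1)$.

For part (b), we use Theorem 20 of Cohen et al. (2019). It states that $N\ge200(n+d)\log(12/\delta)$ adapted, conditionally Gaussian vectors in $\mathbb R^{n+d}$, with conditional second moments at least $\sigma^2I$, satisfy $\sum zz^\top\succeq(N\sigma^2/40)I$ with probability at least $1-\delta$.

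During exploration, the vectors $z_{t_j+1}$ meet these conditions with $\sigma^2=1/(4D)$. Take $\delta=1/T$. Since the $\Theta_i$ are orthonormal,
$$\lambda_{\min}(V_{T_w})\ge\lambda_{\min}\Big(\sum_{t<T_w}z_tz_t^\top\Big)\ge\frac{\log^2T}{160D}.$$
Thus $\min_j\bar\rho_j\to\infty$, and $p\ge1/2$ for large $T$. ∎

## D Fixed Systems, Proof of Theorem 4

### D.1 Proof of Part (a)

For $k\le4$, use Theorem 1 with $r=2$. Assume $k\ge5$, and keep the notation of Appendix A. We first show that TS learns at least $\ell$ directions at a linear rate.

**Lemma 10.** *If $\ell\ge1$, there is $c>0$ such that $\mathbb P(\lambda_\ell(V_t)<ct)=O(t^{-1/2})$.*

*Proof.* By compactness and the definition of $\ell$, there is $\varepsilon_1>0$ such that
$$J(\theta_*,\pi)-J(\theta_*)\le\varepsilon_1\quad\Longrightarrow\quad\lambda_\ell(\mathcal I(\theta_*,\pi))\ge\varepsilon_1.$$
By (3), (8) and Azuma's inequality, with probability $1-O(t^{-1/2})$, the events $\hat E_j$ hold for all $j\ge\sqrt t$, and
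$$\sum_{j<t}i_j,\qquad\Big|R_{t-1}-\sum_{j<t}g_j\Big|,\qquad\Big\|V_t-\sum_{j<t}\mathcal I(\theta_*,\pi_j)\Big\|$$
are all $\tilde O(\sqrt t)$. On this event, (10) with $r=2$ and $\rho=t^{-1/(2k)}/2$ gives $R_{t-1}=\tilde O(t^{1-1/k})$. For large $t$, at least $t/2$ of the policies $\pi_j$ are therefore $\varepsilon_1$-optimal.

The sum $\lambda_\ell+\dots+\lambda_k$ is superadditive, because it is the minimum of the trace over subspaces of dimension $k-\ell+1$. Hence $k\,\lambda_\ell\big(\sum_{j<t}\mathcal I(\theta_*,\pi_j)\big)\ge\varepsilon_1t/2$. Weyl's inequality transfers this bound to $V_t$. ∎

Let $\mathcal I_\circ$ be a limit of rank $\ell$ as in the definition of $\ell$. Fix $t$, assume $\hat E_t$, and put $M=\beta^2V^{-1/2}\mathcal I_\circ V^{-1/2}$. Write $\xi=\xi_1+\xi_2$, where $\xi_1$ lies in the span of the top $q$ eigenvectors of $M$ and $\xi_2$ is orthogonal to it. These two components are independent under $\nu$.

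For each $\xi_2$, apply case (i) of Theorem 6 in dimension $q$ to $m(\cdot+\xi_2)$. Average over $\xi_2$ and use the law of total variance. This gives
$$\mathbb E_\nu m-\mathbb Em(\xi_2)\le4\operatorname{sd}_\nu(m)+C_q\big(\rho^{2-q}\,\mathbb E_\nu s+\beta^2\rho^2\big).$$
Apply Lemma 5(a) along the sequence of policies defining $\mathcal I_\circ$. In the limit,
$$m(\xi_2)-m(0)\le\tfrac12\|\xi_2\|_M\le\tfrac12\sqrt{\lambda_{q+1}(M)}\,\|\xi\|.$$

If $q\ge\ell$, then $\lambda_{q+1}(M)=0$. Otherwise $q\ge k-\ell$, and $M\preceq\beta^2V^{-1}$ gives $\lambda_{q+1}(M)\le\beta^2/\lambda_\ell(V_t)$. By Lemma 10 and $V_t\succeq I$, in either case $\mathbb E\sqrt{\lambda_{q+1}(M)}=\tilde O(t^{-1/2})$.

Combining these bounds with Lemma 7 and (8),
$$\mathbb ER_T=\tilde O\big(\sqrt T+\rho^{2-q}+T\rho^2\big).$$
Take $\rho=T^{-1/q}/2$. ∎

### D.2 Proof of Part (b)

**The system.** Let $q=\lfloor k/2\rfloor\ge5$ and $\theta=(\theta',\theta'')\in\mathbb R^q\times\mathbb R^q$, with one unused coordinate if $k$ is odd. Take $H=1$, $n=q$, $\theta_*=0$, and inputs $u\in\{0\}\cup\{2^{-j}:j\ge1\}$. Set
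$$x_1=\Phi(u)\theta+w_0=\frac{\theta'+u\theta''}{\sqrt{2q}}+w_0,\qquad\mathsf c=\tfrac12\big(1-e^{-\|x_1\|^2/2}\big)+\delta(u).$$
Here $\delta(0)=0$ and $\delta(2^{-j})=\delta_j$. With $\kappa=2^{-q/2-1}$, we will choose $\delta_j\in(0,\kappa/8]$ tending to zero. Assumption 1 then holds, since the input set is compact and $\delta$ is continuous on it.

By (11), $J(\theta,u)$ equals a constant plus $\psi(\Phi(u)\theta)+\delta(u)$, where
$$\psi(y)=\kappa\big(1-e^{-\|y\|^2/4}\big),\qquad\frac\kappa8\min\{\|y\|^2,4\}\le\psi(y)\le\frac\kappa4\|y\|^2.$$
In particular, input $2^{-j}$ has regret $\delta_j$.

**An auxiliary run.** Fix $j$. Consider the run that draws samples by the TS rule but always applies $u_j=2^{-j}$. Its law does not depend on $\delta(\cdot)$. It agrees with the real run until the planner first returns another input.

Let $y_t=\Phi(u_j)\tilde\theta_t$. Suppose the planner returns $u\ne u_j$ and $\|y_t\|\le1$. Then $\psi(\Phi(u)\tilde\theta_t)\le\psi(y_t)+\delta_j<\kappa/2$, so
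$$\|\Phi(u)\tilde\theta_t\|^2\le2\|y_t\|^2+8\delta_j/\kappa.$$
Also $\Phi(u)\tilde\theta_t-y_t=(u-u_j)\tilde\theta_t''/\sqrt{2q}$ and $|u-u_j|\ge2^{-j-1}$. A departure from $u_j$ in episode $t$ therefore requires one of the events
$$A_t=\{\|y_t\|>1\text{ or }\|\tilde\theta''_t\|\le C_j\|y_t\|\},\qquad A_t'=\{\|\tilde\theta_t''\|\le C_j\sqrt{\delta_j}\}.$$
The constant $C_j$, and $C_j'$ below, depend only on $j$ and $q$.

**Probability of staying.** In the auxiliary run, $V_t=I+(t-1)\Phi(u_j)^\top\Phi(u_j)$ is deterministic. The sample $\tilde\theta_t$ is a centered Gaussian with covariance
$$\beta_t^2V_t^{-1}+V_t^{-1}(V_t-I)V_t^{-1}.$$
Hence $y_t$ has covariance at most $(2\beta_t^2/t)I$. The component of $\tilde\theta_t$ in the kernel of $\Phi(u_j)$ is independent of $y_t$. Given $y_t$, the vector $\tilde\theta''_t$ is thus Gaussian with covariance $\beta_t^2(1+u_j^2)^{-1}I$, and its density is at most $\beta_t^{-q}$. It follows that
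$$\mathbb P(A_t)\le C_j'\big(\beta_t^4t^{-2}+t^{-q/2}\big),\qquad\mathbb P(A_t')\le C_j'\,\delta_j^{q/2}.$$

Given the process noise, the events $A_t$ are independent. Their conditional probabilities are less than one and almost surely summable. Therefore
$$p_j:=\mathbb P(\text{no }A_t\text{ occurs})>0,$$
and $p_j$ does not depend on $\delta(\cdot)$.

**Choice of the gaps.** Set $\delta_j=T_j^{-2/q}/\log T_j$. Choose the increasing integers $T_j$ so large that
$$\delta_j\le\kappa/8,\qquad C_j'(\log T_j)^{-q/2}\le p_j/2,\qquad1/\log T_j\le p_j/2.$$
With probability at least $p_j-C_j'T_j\delta_j^{q/2}\ge1/\log T_j$, TS applies $u_j$ in each of the first $T_j$ episodes. Consequently, for every $j$,
$$\mathbb ER_{T_j}\ge\frac{T_j\delta_j}{\log T_j}=\frac{T_j^{1-2/q}}{\log^2T_j}.\qquad∎$$
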